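\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\F}{{\sf F}}
\newcommand{\K}{{\sf K}}
\newcommand{\nxn}{{n\times n}}
\newcommand{\so}{\widetilde{O}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\OO}{{\mathcal O}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\UU}{{\mathcal U}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\RR}{{\mathcal R}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\numberwithin{table}{section}

\begin{document}

\title{Matrix Multiplication Lower Bounds for\\
Black Box Matrix Computations}
\author{Claude}
\date{Autonomous unpublished manuscript}
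\maketitle

\begin{abstract}
Efficient block projections compute $A^{-1}M$, for an $\nxn$ black-box
matrix $A$ and a dense $\nxn$ matrix $M$, using $O(mn)$ matrix-vector
products and about $m^2$ products of dense matrices of order $n/m$. We
prove that dense matrix multiplication cannot be removed from this
computation. Our results concern exact algebraic algorithms, in
characteristic zero, that are valid for every matrix the box may contain.
If such an algorithm applies $A$ or $A^T$ to at most $mn$ vectors, with
$m\le n^{1/4}$, then it performs $\Omega((n/m)^\omega/\log^2 n)$ further
multiplications, even if preprocessing of $A$ is free. Here $\omega$ is the
true exponent of matrix multiplication. When a matrix-vector product is
charged $n$ operations, the exponent of the problem therefore lies between
$3-3/(\omega+1)$ and $3-1/(\omega-1)$. It equals $2$ if and only if
$\omega=2$.

For computing $A^{-1}$ itself we prove a bound of $n^{\omega-o(1)}$
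multiplications for two classes of algorithms. The first uses $o(n\log n)$
products by $A$ and none by $A^T$; here the bound also holds for a
nullspace basis. The second uses $n^{1+o(1)}$ products by $A$ or $A^T$ in
$n^{o(1)}$ rounds. All the bounds allow randomization.
\end{abstract}

\section{Introduction}

Eberly, Giesbrecht, Giorgi, Storjohann and Villard \cite{EGGSV07} showed
that a matrix $A\in\F^\nxn$ with a fast matrix-vector product can be
inverted faster than a dense one. For a blocking factor $s=n/m$, their
algorithm finds $A^{-1}$, or $A^{-1}M$ for any $M\in\F^\nxn$, with $O(mn)$
black-box evaluations and $\so(m^2s^\omega+mn^2)$ other operations. If an
evaluation costs $\so(n)$, the best $s$ gives the exponent
$3-1/(\omega-1)$. Yet the output has only $n^2$ entries, and Wiedemann's
method \cite{Wie86} solves one system with $O(n)$ evaluations, $O(n^2)$
other operations, and no dense matrix product at all. Can all $n$ systems
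be solved at about that cost?

In this paper we prove that they cannot, unless $\omega=2$. We take $\F$ of
characteristic zero in this introduction, and $\omega$ denotes the infimum
of the admissible exponents for matrix multiplication over $\F$. We show
that any algebraic black-box algorithm for $A^{-1}M$ with at most $mn$
evaluations, $m\le n^{1/4}$, needs
\[
  \Omega\bigl((n/m)^\omega/\log^2 n\bigr)
\]
multiplications (Theorem~\ref{thm:solve}). In effect it must pay for one
dense product at exactly the blocking factor of \cite{EGGSV07}. The
algorithm need not be a Krylov method. It may be adaptive and randomized,
may use $A^T$, and may be given any rational functions of $A$ for free.
Read in the other direction, a black-box algorithm of total cost
$n^{\sigma+o(1)}$ with $\sigma<3$ proves $\omega\le\sigma/(3-\sigma)$. Any
$\sigma<27/13\approx2.077$ would improve the recent bound $\omega\le9/4$
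\cite{OpenAI26}.

The same technique applies to the inverse and the nullspace, under
restrictions on the algorithm. With $o(n\log n)$ evaluations $v\mapsto Av$
and no transpose, computing $A^{-1}$ or a basis of the nullspace takes
$n^{\omega-o(1)}$ multiplications (Theorem~\ref{thm:onesided}). By
contrast, one random nullspace vector takes $O(n)$ evaluations and
$\so(n^2)$ operations \cite{KS91}. With $n^{1+o(1)}$ evaluations of $A$ or
$A^T$ arranged in $n^{o(1)}$ rounds, inversion again takes
$n^{\omega-o(1)}$ multiplications (Theorem~\ref{thm:rounds}). We do not
settle inversion without one of these restrictions. Our bounds also say
nothing about small characteristic, or about algorithms that inspect a
sparsity pattern or are correct only on sparse inputs.

Efficient block projections were introduced in \cite{EGGSV06}. Casacuberta
and Kyng \cite{CK22} lowered the cost of inversion by rectangular
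multiplication (see \cite{Uzn26} for current rectangular bounds), and
Giesbrecht \cite{Gie26} used the block solver for Smith forms modulo $p^2$.
The lower bounds we know of are of two kinds. Bounds on the number of
matrix-vector products alone \cite{BHSW20,CHL21,DEM26} cannot exceed $n$,
since $n$ products reveal $A$. For explicitly given matrices, inversion and
the nullspace are as hard as matrix multiplication; see \cite[Chapter
16]{BCS97} and B\"urgisser, Karpinski and Lickteig \cite{BKL91}, which is
the closest earlier work. These reductions fail once a black box is
available, because $n$ evaluations already perform a matrix product. For
example, the usual block unitriangular matrix whose inverse contains a
product $XY$ is inverted with $2n$ evaluations and no multiplications. We
know of no earlier superquadratic bound, even relative to $\omega$, once
$n$ or more evaluations are allowed.

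As in \cite{BS83,BKL91}, we begin by differentiating the algorithm. The new
step is to run the resulting linear computation with a different matrix $B$
in the box, keeping the coefficients that belong to $A$. This produces a
matrix whose rank drops sharply at $B=A$, and we show that any such drop
forces a matrix product into the coefficients. Separating stored data from
oracle answers was suggested by Yao's argument for inverting permutations
\cite{Yao90}.

\section{Linearization of a black-box program}

From now on $\F$ is an infinite field whose characteristic is zero or
greater than $n^{1/3}$. The parameters $m$ and $r$ are positive integers,
$n$ is sufficiently large, and constants hidden by $\Omega$ are absolute.

Let $A$ be an $\nxn$ matrix of indeterminates. A \emph{black-box program}
is a straight-line program over $\F$ with one extra kind of step, an
\emph{evaluation}, which takes a vector $v$ of $n$ earlier values and
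returns $Av$ or $A^Tv$. Its values are rational functions. The entries of
$A$ are not inputs. Where stated, we allow \emph{auxiliary inputs}:
arbitrary elements of $\F(A)$, supplied at no cost. We write $q$ for the
number of evaluations and $L$ for the number of multiplications and
divisions, which we simply call multiplications. Linear combinations with
coefficients in $\F$ are free. The program has $r$ \emph{rounds} if every
chain of dependent steps contains at most $r$ evaluations.

Bounds for programs extend to algorithms that test for zero and make random
choices from finite sets. Suppose such an algorithm has bounded cost and
succeeds with probability at least $2/3$ on every valid input. Each of the
finitely many outcomes of the random choices gives a computation tree, and
the path taken by a generic input is a program. Since $\F$ is infinite,
some input follows all these generic paths and makes no incorrect path
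accidentally correct. Hence one of the paths is a correct program. A Las
Vegas algorithm is first stopped at a constant multiple of its expected
cost.

Let $z=(z_1,\dots,z_N)^T$ list all the scalar values of a program in order,
and let $\partial$ be a derivation over $\F$. We have
\begin{gather*}
  \partial(xy)=y\,\partial x+x\,\partial y,\qquad
  \partial(x/y)=y^{-1}\partial x-xy^{-2}\,\partial y,\\
  \partial(Av)=A\,\partial v+(\partial A)v,
\end{gather*}
and likewise for $A^Tv$. Collecting these equations gives
\[
  \partial z=J(A,A)\,\partial z+b.
\]
The \emph{source vector} $b$ holds $(\partial A)v$ or $(\partial A)^Tv$ at
the results of each evaluation, the derivative of each input at that input,
and zero elsewhere. The strictly lower triangular matrix $J(A,B)$ is
defined by writing a second matrix of indeterminates $B$ for $A$ in the
terms $A\,\partial v$ and $A^T\partial v$, and nowhere else. Its other
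entries are constants, apart from at most $2L$ coefficients contributed by
the multiplications. If the program has a further input $M$, we specialize
$M$ in these coefficients to a matrix over $\F$ at which they are all
defined. They then lie in $\F(A)$.

Let $C$ be the constant matrix that selects the outputs, and put
\[
  \Lambda(A,B)=C\,(I-J(A,B))^{-1}=C\sum_{i\ge0}J(A,B)^i .
\]
We regard $\Lambda(A,B)b$ as a matrix of the same shape as the output.
Three properties follow from the definition.
\begin{description}
\item[(P1)] The derivative of the output is $\Lambda(A,A)b$.
\item[(P2)] $\Lambda(A,B)$ is a polynomial in $B$ over $\F(A)$, of degree
  at most $r$.
\item[(P3)] Appending evaluations that multiply the output on the left by
  $A$ changes $\Lambda(A,B)b$ into $B\cdot\Lambda(A,B)b$, for every $b$
  supported on the original positions. The same holds on the right, using
  evaluations of $A^T$.
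\end{description}

\section{Matrix products from a drop in rank}

A \emph{mixed matrix of size $(L,q)$} is a matrix, of any dimensions, of
the form $\Gamma(A,B)=W(A)+\Phi(B)$ with
\[
  W(A)=W_0+\sum_{j=1}^{L}w_j(A)\,W_j,\qquad
  \Phi(B)=\sum_{i=1}^{q}P_iB_iQ_i .
\]
Here $w_j\in\F(A)$, each $B_i$ is $B$ or $B^T$, the matrices
$W_j,P_i,Q_i$ have entries in $\F$, and $\rank W_j\le1$ for $j\ge1$. Its
\emph{defect} is $\rank\Gamma(A,B)-\rank\Gamma(A,A)$.

We view a tensor over a field $\K$ as a linear map $E\mapsto\Theta(E)$ from
$\K^\nxn$ to the bilinear forms on a product $\UU\times\VV$ of
finite-dimensional spaces. A \emph{restriction} is obtained by linear
substitutions in the three arguments. The matrix product
$\langle s,s,k\rangle$ is the tensor $\tr(U^TXV)$ with $X\in\K^{s\times s}$
and $U,V\in\K^{s\times k}$. A tensor $\Theta$ has \emph{border rank} at
most $L$ if, for some $e\ge1$, $\lambda^{e-1}\Theta$ is congruent modulo
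$\lambda^e$ to a sum of $L$ tensors of rank one over $\K[\lambda]$.
Restriction does not increase border rank. We use two standard results
\cite{Bini80,Sch81}; see also \cite[Chapter 15]{BCS97}. The border rank of
$\langle s,s,k\rangle$ is at least $(s^2k)^{\omega/3}$, and $\omega$ is
unchanged by extension of the field.

We say that $\Theta$ has \emph{widths} $(w_1,w_2)$ if
\begin{equation}\label{eq:width}
  \Theta(E)(u,v)=\tr\bigl(P(u)^TE\,Q(v)\bigr)
   +\tr\bigl(\widetilde P(u)^TE^T\widetilde Q(v)\bigr)
\end{equation}
for linear maps $P,Q$ with values in $\K^{n\times w_1}$ and
$\widetilde P,\widetilde Q$ with values in $\K^{n\times w_2}$.

\begin{theorem}\label{thm:defect}
  Let $\Gamma$ be a mixed matrix of size $(L,q)$, $q\ge1$, with defect at
  least $\rho$, and let $\ell=2\lceil\log_2(q+1)\rceil$. If
  $\rho^3\ge64\,\ell\,n^2q^3$, then
  \[
    L\ \ge\ \Bigl(\frac{\rho^4}{2^{15}\,\ell^2\,n^2q^3}\Bigr)^{\omega/3}.
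  \]
\end{theorem}

\begin{proof}
We may assume that $\rho$ equals the defect. Let $Z$ be a new $\nxn$ matrix
of indeterminates, let $\K=\F(A,Z)$, and consider the pencil
\[
  G=\Gamma(A,A+\lambda Z)=W(A)+\Phi(A)+\lambda\Phi(Z).
\]
The entries of $A$ and $A+\lambda Z$ are algebraically independent, so the
rank $R$ of $G$ over $\K(\lambda)$ is that of $\Gamma(A,B)$. At
$\lambda=0$ the rank is $R-\rho$.

Let $\lambda^{e_1},\dots,\lambda^{e_R}$ be the non-zero entries of the
Smith form of $G$ over $\K[[\lambda]]$. Exactly $\rho$ of the $e_i$ are
positive. Their sum is the least valuation of a non-zero $R\times R$ minor
of $G$, and every minor has degree at most $\rank\Phi(Z)\le nq$. Thus
$\rho\le\sum e_i\le nq$, and at least $\rho/2$ of the positive exponents
are at most $2nq/\rho$. Some exponent $e$ therefore occurs $d$ times, where
\begin{equation}\label{eq:ed}
  1\le e\le\frac{2nq}{\rho},\qquad d\ge\frac{\rho^2}{4nq}.
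\end{equation}
The hypothesis gives $e\le n^{1/3}$, so $e\neq0$ in $\F$. The corresponding
$d$ rows and columns of the Smith multipliers give matrices $X,Y$ over
$\K[[\lambda]]$ with
\[
  X^TGY=\lambda^eI_d,\qquad X^TG\equiv0,\qquad GY\equiv0
  \pmod{\lambda^e}.
\]
(These are Jordan chains of length $e$ in the sense of \cite{GLR82}.)
Apply any derivation $\partial$ of $\K[[\lambda]]$ to the first equation.
The terms containing $\partial X$ and $\partial Y$ vanish modulo
$\lambda^e$, so
\begin{equation}\label{eq:der}
  X^T(\partial G)Y\equiv\partial(\lambda^e)\,I_d\pmod{\lambda^e}.
\end{equation}
We use \eqref{eq:der} for three kinds of derivation.

\begin{description}
\item[1. Derivatives in $Z$.]
  These give $\lambda X^T\Phi(E)Y\equiv0$ for each matrix unit $E$, and
  hence for all $E\in\K^\nxn$. So there is a tensor $\Theta$ over $\K$,
  with values in $\K^{d\times d}$, such that
  \[
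    X^T\Phi(E)Y\equiv\lambda^{e-1}\Theta(E)\pmod{\lambda^e}.
  \]
  Write $X=\sum X_a\lambda^a$ and $Y=\sum Y_a\lambda^a$. Then
  $\Theta(E)=\sum_{a<e}X_a^T\Phi(E)Y_{e-1-a}$, so $\Theta$ has widths
  whose sum is $eq$. Also, $\Theta(E)$ is the reduction modulo $\lambda$ of
  $\lambda^{1-e}X^T\Phi(E)Y$. It follows that
  $\rank\Theta(E)\le\rank\Phi(E)\le q$ whenever $\rank E\le1$.

\item[2. The derivative in $\lambda$.]
  This gives $X^T\Phi(Z)Y\equiv e\lambda^{e-1}I_d$. Hence
  $\Theta(Z)=eI_d$ has rank $d$.

\item[3. Derivatives in $A$.]
  Put $w_j'(E)=\sum_{a,b}E_{ab}\,\partial w_j/\partial A_{ab}$, a linear
  form in $E$. Since $\lambda^e$ does not depend on $A$, we get
  \[
    \lambda^{e-1}\Theta(E)\equiv-\sum_{j=1}^{L}w_j'(E)\,X^TW_jY
    \pmod{\lambda^e}.
  \]
  Each $X^TW_jY$ is an outer product of two vectors, which may be truncated
  modulo $\lambda^e$. Hence $\Theta$ has border rank at most $L$.
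\end{description}

By \eqref{eq:ed}, the hypothesis on $\rho$, and $\rho\le nq$, we have
$d\ge8eq$ and $d\ge16\ell q$. Steps 1 and 2 now give all the assumptions of
Proposition~\ref{prop:extract} in the Appendix. Thus $\Theta$ restricts to
some $\langle s,s,k\rangle$ with
\[
  s^2k\ \ge\ \frac{d^2}{2^{11}\ell^2q}\ \ge\
  \frac{\rho^4}{2^{15}\ell^2n^2q^3},
\]
and Step 3 gives $L\ge(s^2k)^{\omega/3}$.
\end{proof}

For a program, and matrices $D$ and $H$ over $\F$ of suitable dimensions,
\[
  \begin{bmatrix} I-J(A,B) & -D\\ C & H\end{bmatrix}
\]
is a mixed matrix of size $(2L,q)$. Its leading block is invertible for
every $B$, so its rank is $N+\rank(H+\Lambda(A,B)D)$. We obtain the
following.

\begin{corollary}\label{cor:defect}
  Suppose a program has at most $q$ evaluations and $L$ multiplications,
  and that for some $D,H$ over $\F$,
  \[
    \rank\bigl(H+\Lambda(A,B)D\bigr)-\rank\bigl(H+\Lambda(A,A)D\bigr)\ge\rho.
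  \]
  If $\rho^3\ge64\ell n^2q^3$, with $\ell$ as above, then
  $2L\ge\bigl(\rho^4/(2^{15}\ell^2n^2q^3)\bigr)^{\omega/3}$.
\end{corollary}

Using $[D,0]$ and $[0,H]$ in place of $D$ and $H$, the corollary also
applies to a drop in $\dim(\Lambda\DD+\mathcal H)$, for any subspaces $\DD$
and $\mathcal H$ that have bases over $\F$.

\section{The cost of applying a black-box inverse}

Consider a program that computes $A^{-1}M$ from the entries of an $\nxn$
matrix $M$, with at most $mn$ evaluations and any auxiliary inputs. Append
$n$ evaluations that multiply the result by $A$. The new program outputs
$M$ and has at most $q=2mn$ evaluations.

Let $D$ place a vector of length $n^2$ at the positions of the input $M$.
Derivatives with respect to entries of $M$ annihilate $A$ and the auxiliary
inputs, so (P1) gives $\Lambda(A,A)D=I_{n^2}$. This identity survives the
specialization of $M$ in the coefficients. On the other hand, (P2) and (P3)
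give $\Lambda(A,0)D=0$. Thus $\Lambda(A,B)D-I$ vanishes at $B=A$ and is
non-singular at $B=0$, and hence for indeterminate $B$.

We may therefore take $\rho=n^2$ in Corollary~\ref{cor:defect}. Its
hypothesis becomes $n\ge512\,\ell m^3$, which holds when $m\le n^{1/4}$ and
$n$ is large. Since $\omega\le3$, its conclusion gives
$2L\ge(n/64m)^\omega/\ell^2$.

\begin{theorem}\label{thm:solve}
  Let $\F$ be infinite, of characteristic zero or greater than $n^{1/3}$,
  and let $m\le n^{1/4}$. A black-box program that computes $A^{-1}M$ for
  $\nxn$ matrices with at most $mn$ evaluations of $A$ or $A^T$ performs
  $\Omega((n/m)^\omega/\log^2n)$ multiplications. This holds with any
  number of rounds and any auxiliary inputs.
\end{theorem}

Now charge $n$ for each evaluation and one for each other operation, and
let $\sigma$ be the infimum of the exponents of the total cost of
$A^{-1}M$. Take $m=\lfloor n^{(\omega-2)/(\omega+1)}\rfloor\le n^{1/4}$. A
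program with more than $mn$ evaluations costs at least $mn^2$, and every
other program is subject to Theorem~\ref{thm:solve}. In both cases the cost
is $\Omega(n^{3\omega/(\omega+1)}/\log^2n)$. Together with the algorithm of
\cite[Corollary 4.4]{EGGSV07}, this proves:

\begin{corollary}\label{cor:exponent}
  Over a field of characteristic zero,
  \[
    3-\frac{3}{\omega+1}\ \le\ \sigma\ \le\ 3-\frac1{\omega-1}.
  \]
  In particular, $\sigma=2$ if and only if $\omega=2$.
\end{corollary}

\begin{table}[h]
  \centering
  \begin{tabular}{|c|c|c|}\hline
    True value of $\omega$ & Lower bound on $\sigma$ &
    Upper bound of \cite{EGGSV07}\\\hline
    2 & 2 & 2\\
    2.1 & 2.032 & 2.091\\
    2.25 & 2.076 & 2.2\\\hline
  \end{tabular}
  \caption{Bounds on the exponent of $A^{-1}M$ for three possible values of
  $\omega$.}
\end{table}

\begin{remark}
  The theorem depends on the output being exact. Let $c_1,\dots,c_n$ be the
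  columns of $M$, let $\varepsilon$ be a parameter, and put
  \[
    x_1=A^{-n}\sum_{i=1}^n\varepsilon^{i-1}A^{n-i}c_i,\qquad
    x_{j+1}=(Ax_j-c_j)/\varepsilon .
  \]
  Then $x_j=\sum_{i\ge j}\varepsilon^{i-j}A^{j-i-1}c_i
  =A^{-1}c_j+O(\varepsilon)$. Wiedemann's method expresses $A^{-n}$ as a
  polynomial in $A$, so Horner's rule yields all the $x_j$ with $O(n)$
  evaluations and $O(n^2)$ operations. Thus $A^{-1}M$ is a limit of
  computations of quadratic cost, whatever the value of $\omega$.
\end{remark}

\section{Applications to the inverse and the nullspace}

When $A$ is the only input we must differentiate with respect to $A$. The
source vector then contains the products $(\partial A)v$, and we know
nothing about the vectors $v$. We deal with this by confining the columns
of $\partial A$ to a fixed subspace, which then contains every
$(\partial A)v$. In this section spans and dimensions are taken over
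$\F(A)$, or over $\F(A,B)$ when $B$ is indeterminate.

\subsection*{Programs that do not use the transpose}

Consider a program with at most $mn$ evaluations, all of the form
$v\mapsto Av$, and no auxiliary inputs. For inversion put $\Pi=I$. For the
nullspace put $\Pi=\diag(I_{\lfloor n/2\rfloor},0)$ and run the algorithm
on $\Pi A$, using the box for $A$. In both cases the output is an
$n\times k$ matrix $R$ of rank $k\ge n/2$ such that $\Pi AR$ is constant.

Let $U\subseteq\im\Pi$ be a subspace with a basis over $\F$. Write $U^k$
for the space of $n\times k$ matrices with columns in $U$. Write $\DD_U$
for the space of source vectors that hold an element of $U$ at the result
of each evaluation, and zero elsewhere. Define
\[
  \OO(B,U)=\Pi B\cdot\Lambda(A,B)\DD_U .
\]
Let $h(t)$ and $g(t)$ be the largest values of $\dim\OO(B,U)$ and
$\dim(\OO(B,U)+U^k)$, respectively, over all $B\in\F(A)^\nxn$ and all such
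$U$ of dimension $t$. Note that $h(t)\le tmn$.

\begin{description}
\item[1. There is a drop in rank of at least $g(t)-h(t)$.]\ \\
  Differentiate along a constant matrix $E$ with columns in $U$. The source
  vector lies in $\DD_U$, and $\Pi A\,\partial R=-ER$. Since $R$ has rank
  $k$, the matrices $ER$ span $U^k$. Hence $U^k\subseteq\OO(A,U)$. For a
  $U$ attaining $g(t)$, the space $\OO(B,U)+U^k$ thus has dimension at
  least $g(t)$ for indeterminate $B$, and at most $h(t)$ for $B=A$. By
  (P3), this is a drop to which Corollary~\ref{cor:defect} applies, with
  $q=2mn$.

\item[2. Invariance under feedback.]\ \\
  If the columns of $B_0-B$ lie in $U$, then
  $\Lambda(A,B_0)\DD_U=\Lambda(A,B)\DD_U$. Indeed, as there are no
  transposed evaluations, $J(A,B_0)-J(A,B)$ has its image in $\DD_U$. So
  $(I-J(A,B))y\in\DD_U$ if and only if $(I-J(A,B_0))y\in\DD_U$. This is the
  invariance of reachable spaces under state feedback, familiar in control
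  theory \cite{Won85}.

\item[3. For $2t\le n/2$ we have $h(2t)\le2g(t)-tk$.]\ \\
  Let $B$ and $U$ attain $h(2t)$. Choose a basis
  $u_1,\dots,u_t,u_1',\dots,u_t'$ of $U$ over $\F$, and let $U_1$ and $U_2$
  be the spans of its two halves. Extend it to a basis of $\im\Pi$, and
  then by a basis of $\ker\Pi$. Define $S$ by $Su_j=0$ and
  $Su_j'=u_j'-u_j$, with the other basis vectors fixed. Then $S$ commutes
  with $\Pi$, its kernel has dimension $t$, and $\im S$ meets each of $U_1$
  and $U_2$ only in zero.

  Put $B_0=SB$. The columns of $B_0-B$ lie in $U$, so Step 2 gives
  $\OO(B_0,U)=S\cdot\OO(B,U)$. This space has dimension at least
  $h(2t)-tk$. It is also the sum of $\OO(B_0,U_1)$ and $\OO(B_0,U_2)$. The
  matrices in $\OO(B_0,U_i)$ have their columns in $\im S$, so that space
  meets $U_i^k$ only in zero and has dimension at most $g(t)-tk$. Hence
  $h(2t)-tk\le2g(t)-2tk$.

\item[4. Choice of $t$.]\ \\
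  If $g(t)-h(t)\le tk/4$, then Step 3 gives
  \[
    \frac{h(2t)}{2t}\le\frac{h(t)}{t}-\frac k4\le\frac{h(t)}t-\frac n8 .
  \]
  Assume $m\le(\log_2n)/25$ and let $t_0=\lfloor n/2^{8m+2}\rfloor$. Since
  $0\le h(t)/t\le mn$, this inequality cannot hold for all of the $8m+1$
  values $t=t_0,2t_0,\dots,2^{8m}t_0$. For one of them,
  $g(t)-h(t)>t_0n/8\ge n^2/2^{8m+6}$.
\end{description}

With $\rho=n^2/2^{8m+6}$ and $q=2mn$, the hypothesis of
Corollary~\ref{cor:defect} reads $n\ge2^{24m+27}\ell m^3$, which holds for
large $n$. The conclusion gives
$2L\ge\bigl(n/(2^{14+32m/3}m)\bigr)^\omega/\ell^2$, and
$2^{32m/3}m\le2^{12m}$.

\begin{theorem}\label{thm:onesided}
  Let $\F$ be infinite, of characteristic zero or greater than $n^{1/3}$,
  and let $m\le(\log_2n)/25$. Suppose a black-box algorithm computes the
  inverse of every non-singular $\nxn$ matrix, or a nullspace basis of
  every $\nxn$ matrix, with at most $mn$ evaluations of $A$, none of $A^T$,
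  and no auxiliary inputs. Then it performs
  $\Omega((n/2^{12m})^\omega/\log^2n)$ multiplications. In particular, with
  $o(n\log n)$ such evaluations it performs at least $n^{\omega-o(1)}$.
\end{theorem}

\subsection*{Programs with few rounds}

We now allow $A^T$ and many more evaluations, but bound the number of
rounds. The inversion algorithms of \cite{EGGSV07,CK22} use $O(mn)$
evaluations in $O(m)$ rounds.

Consider a program for $A^{-1}$ with at most $mn$ evaluations, $r$ rounds,
and at most $n^2/(200r^2)$ auxiliary inputs, where $m^4r^6\le n^{1/3}$. The
auxiliary inputs might hold, for example, the characteristic polynomial and
the solutions of a number of linear systems. Put
\[
  t=\Bigl\lfloor\frac{n}{200mr^2}\Bigr\rfloor,\qquad
  p=\Bigl\lfloor\frac n{2t}\Bigr\rfloor,
\]
so that $pt\ge n/4$. Let $C_1$ and $C_2$ be the projections on the first
$pt$ and the next $pt$ coordinates. Let $u_i\in\F^{n\times t}$ consist of
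$p$ copies of $I_t$ stacked in the rows selected by $C_i$, with zeros
elsewhere. These are efficient block projections, which here serve the
lower bound.

\begin{description}
\item[1. An inclusion at $B=A$.]\ \\
  Let $\DD$ be the space of source vectors with an element of $\im u_1$ at
  each evaluation of $A$, an element of $\im u_2$ at each evaluation of
  $A^T$, any values at the auxiliary inputs, and zero elsewhere. Then
  $\dim\DD\le n^2/(100r^2)$. Let $\TT(B)$ be the space of all matrices
  $B^{-1}u_1Xu_2^TB^{-1}$ with $X$ of order $t$; it has dimension $t^2$.
  Differentiating $A^{-1}$ along $u_1Xu_2^T$, for constant $X$, shows that
  $\TT(A)\subseteq\Lambda(A,A)\DD$.

\item[2. The space $\Lambda\DD$ varies little.]\ \\
  Let $B$ be indeterminate and put $B_{\lambda\mu}=B+\lambda C_1+\mu C_2$.
  By (P2), $\Lambda(A,B_{\lambda\mu})$ has degree at most $r$ in
  $\lambda$ and $\mu$. So all the spaces $\Lambda(A,B_{\lambda\mu})\DD$,
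  for $\lambda,\mu\in\F$, lie in one space $\OO$ with
  \[
    \dim\OO\le\binom{r+2}{2}\dim\DD\le\frac{3n^2}{100}\le\frac{p^2t^2}{2}.
  \]

\item[3. The space $\TT$ varies much more.]\ \\
  Choose distinct $\lambda_1,\dots,\lambda_p\in\F$ and distinct
  $\delta_1,\dots,\delta_p\in\F$ with every $\delta_a+\lambda_i\ne0$. We
  claim that the $p^2$ spaces $\TT(B_{\lambda_i\lambda_j})$ are
  independent. It suffices to check this at $B=\diag(\Delta,\Delta,I)$,
  where $\Delta=\diag(\delta_1I_t,\dots,\delta_pI_t)$. There
  $B_{\lambda\mu}^{-1}u_1$ depends only on $\lambda$, and
  $u_2^TB_{\lambda\mu}^{-1}$ only on $\mu$. The Cauchy matrix
  $\bigl(1/(\delta_a+\lambda_i)\bigr)$ is non-singular. Hence the $pt$
  columns obtained from the former are independent, as are the $pt$ rows
  obtained from the latter, and so are their outer products.

\item[4. The drop in rank.]\ \\
  By Steps 2 and 3, some $\TT(B_{\lambda_i\lambda_j})$ meets $\OO$ in
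  dimension at most $t^2/2$. The entries of $B_{\lambda_i\lambda_j}$ are
  again independent indeterminates over $\F(A)$, so
  \begin{align*}
    \dim\bigl(\Lambda(A,B)\DD+\TT(B)\bigr)
      &\ge\dim\Lambda(A,B)\DD+t^2/2\\
      &\ge\dim\bigl(\Lambda(A,A)\DD+\TT(A)\bigr)+t^2/2,
  \end{align*}
  where the second line uses Step 1. Append $2n$ evaluations that multiply
  the output by $A$ on both sides. By (P3), the dimensions above are those
  of $\Lambda\DD+\mathcal H$ for the extended program, where $\mathcal H$
  is the constant space of matrices $u_1Xu_2^T$.
\end{description}

We apply Corollary~\ref{cor:defect} with $q=3mn$ and
$\rho=t^2/2=\Omega(n^2/(m^2r^4))$. Its hypothesis asks that $n$ exceed a
constant times $\ell m^9r^{12}$, which holds because
$m^9r^{12}\le n^{3/4}$. The conclusion is
$L=\Omega\bigl((n^3/(m^{11}r^{16}\ell^2))^{\omega/3}\bigr)$.

\begin{theorem}\label{thm:rounds}
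  Let $\F$ be infinite, of characteristic zero or greater than $n^{1/3}$,
  and let $m^4r^6\le n^{1/3}$. A black-box program that computes $A^{-1}$
  with at most $mn$ evaluations of $A$ or $A^T$ in $r$ rounds, and at most
  $n^2/(200r^2)$ auxiliary inputs, performs
  $\Omega\bigl((n/(m^4r^6))^\omega/\log^2n\bigr)$ multiplications.
\end{theorem}

If $\omega=2$, one can read $A$ in a single round and invert it as a dense
matrix. In characteristic zero, inversion with $n^{1+o(1)}$ evaluations,
$n^{o(1)}$ rounds and $n^{2+o(1)}$ other operations is therefore possible
exactly when $\omega=2$. Whether the restriction on rounds can be dropped
remains open.

\appendix
\section{Extracting a matrix product from a tensor of small width}

In this appendix we show that a tensor of the form \eqref{eq:width}
contains a large matrix product as soon as one of its values has large
rank. The field $\K$ is infinite. The first lemma uses Flanders' argument
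on elements of maximal rank in a linear space of matrices \cite{Fla62}.

\begin{lemma}\label{lem:rows}
  Let $Q:\VV\to\K^{n\times w}$ be linear and let $s\ge1$. There is a matrix
  $\Xi\in\K^{n\times s}$ with the following property. Let
  $\VV'=\{v:\Xi^TQ(v)=0\}$, and let $\RR\subseteq\K^w$ be spanned by the
  rows of all $Q(v)$ with $v\in\VV'$. Then every $s\times w$ matrix with
  rows in $\RR$ equals $\Xi^TQ(v)$ for some $v\in\VV$.
\end{lemma}

\begin{proof}
  Choose $\Xi$ so that the map $\varphi_\Xi:v\mapsto\Xi^TQ(v)$ has maximal
  rank. We claim that $\varphi_{\Xi'}(v)\in\im\varphi_\Xi$ for all $\Xi'$
  and all $v\in\VV'$. Suppose not, and take vectors $v_i$ whose images
  under $\varphi_\Xi$ form a basis of $\im\varphi_\Xi$. The vectors
  $\varphi_{\Xi+c\Xi'}(v_i)$, together with $\varphi_{\Xi'}(v)$, are
  independent at $c=0$, and hence at some $c\ne0$. Since
  $\varphi_{\Xi+c\Xi'}(v)=c\,\varphi_{\Xi'}(v)$, this contradicts
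  maximality.

  Taking for $\Xi'$ a matrix unit places any chosen row of $Q(v)$ in any
  chosen position, with zeros elsewhere. Such matrices span all matrices
  with rows in $\RR$.
\end{proof}

\begin{lemma}\label{lem:step}
  Let $\Theta$ have widths $(w_1,w_2)$ and let $s\ge1$. There are an
  integer $0\le k\le w_1$ and subspaces $\UU'\subseteq\UU$ and
  $\VV'\subseteq\VV$, whose codimensions sum to at most $2s(w_1+w_2)$, such
  that
  \begin{enumerate}
  \item[(i)] on $\UU'\times\VV'$ the tensor $\Theta$ has widths $(k,w_2)$;
  \item[(ii)] $\Theta$ restricts to $\langle s,s,k\rangle$, by a
    substitution in which $E$ has rank at most $s$.
  \end{enumerate}
  The same holds with the two widths exchanged.
\end{lemma}

\begin{proof}
  Apply Lemma~\ref{lem:rows} to $Q$, obtaining $\Xi$, $\VV'$ and $\RR$. Let
  $\UU_1=\{u:\Xi^T\widetilde P(u)=0\}$. Apply the lemma again to $P$ on
  $\UU_1$, obtaining $\Psi$, $\UU'$ and $\RR'$. The codimension of $\VV'$
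  is at most $sw_1$, and that of $\UU'$ in $\UU$ is at most $sw_2+sw_1$.
  Let $k$ be the rank of the dot product on $\RR'\times\RR$.

  The first term of \eqref{eq:width} is
  $\sum_{a,b}E_{ab}\,P(u)_a\cdot Q(v)_b$, where subscripts denote rows. On
  $\UU'\times\VV'$ these rows lie in $\RR'$ and $\RR$, where the dot
  product is a sum of $k$ products of linear forms. This proves (i).

  For (ii), choose $k\times w_1$ matrices $\Sigma$ and $\Sigma'$, with rows
  in $\RR$ and $\RR'$, such that $\Sigma\Sigma'^T=I_k$. By
  Lemma~\ref{lem:rows} there are linear maps $V\mapsto v\in\VV$ and
  $U\mapsto u\in\UU_1$, defined on $\K^{s\times k}$, with
  $\Xi^TQ(v)=V\Sigma$ and $\Psi^TP(u)=U\Sigma'$. Substitute
  $E=\Psi X\Xi^T$. The second term of \eqref{eq:width} vanishes because
  $u\in\UU_1$. The first becomes
  $\tr(\Sigma'^TU^TXV\Sigma)=\tr(U^TXV)$.

  Replacing $E$ by $E^T$ exchanges the two widths.
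\end{proof}

\begin{proposition}\label{prop:extract}
  Let $q\ge1$ and $\ell=2\lceil\log_2(q+1)\rceil$. Suppose that $\Theta$
  has widths with sum $w$, that $\rank\Theta(E)\le q$ whenever
  $\rank E\le1$, and that $\rank\Theta(Z)\ge d$ for some $Z$. If $d\ge8w$
  and $d\ge16\ell q$, then $\Theta$ restricts to a matrix product
  $\langle s,s,k\rangle$ with $s^2k\ge d^2/(2^{11}\ell^2q)$.
\end{proposition}

\begin{proof}
  Passing to subspaces lowers the rank of a bilinear form by at most the
  sum of their codimensions. First apply Lemma~\ref{lem:step} with $s=1$ to
  each width in turn, passing to the subspaces it provides. By (ii), each
  resulting $k$ is at most the rank of some $\Theta(E)$ with
  $\rank E\le1$. Both widths are now at most $q$, and $\Theta(Z)$ still has
  rank at least $d-4w\ge d/2$.

  Now repeat the following while some width is positive. Let $w_1$ be the
  larger width, and apply Lemma~\ref{lem:step} to it with
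  \[
    s=\Bigl\lfloor\frac{d}{16\ell w_1}\Bigr\rfloor\ge\frac d{32\ell w_1}.
  \]
  If $k>w_1/2$, then $s^2k\ge d^2/(2^{11}\ell^2w_1)$, and (ii) finishes the
  proof. Otherwise pass to the subspaces. By (i) the larger width is at
  least halved, while the rank of $\Theta(Z)$ falls by at most
  $4sw_1\le d/(4\ell)$.

  If the first case never occurred, both widths would be zero after at most
  $\ell$ repetitions, and so the tensor would be zero. But $\Theta(Z)$
  would still have rank at least $d/4$, a contradiction.
\end{proof}

\end{document}
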